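# CONVEX DUALITY WITH SEMI-CONTINUOUS COSTS: WHEN IS THE EMBEDDING TIGHT?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let the state $x_s\in\mathbf R^n$ obey

$$dx_s=b(s,x_s,u_s)\,ds+\sigma(s,x_s,u_s)\,dw_s,\qquad x_t=x, \tag{1.1}$$

where the control $u_s$ takes values in a compact set $Y$ and is adapted to the Brownian motion $w$. For a finite horizon $T$ and a bounded lower semi-continuous cost $l$ put

$$\psi(t,x):=\inf_u E\int_t^T l(s,x_s,u_s)\,ds. \tag{1.2}$$

Fleming and Vermes [9] placed this problem inside a linear program on a space of measures. They showed that the value of the program is

$$\Psi(t,x):=\sup\{\Phi(t,x):\ \Phi\text{ smooth},\ \Phi(T,\cdot)=0,\ A^y\Phi+l\ge 0\text{ for all }y\in Y\}, \tag{1.3}$$

where $A^y$ is the time-space generator for the control value $y$. For continuous $l$ they proved that $\psi=\Psi$.

Their Theorem 4 asserts the same for all lower semi-continuous costs. Its proof equates the infimum of a lower semi-continuous functional over a set with its infimum over the closed convex hull, and this step fails. The familiar chattering example $\dot x=\pm1$, $l=1_{\{x\ne0\}}$ shows that some hypothesis is needed. We ask which one.

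Call a system *tight* if $\psi=\Psi$ for all bounded lower semi-continuous costs and all initial states. Our main result is that, when $b$ and $\sigma$ depend on the control alone, the system is tight if and only if

(i) all the matrices $\sigma(y)$ have the same range $R$;

(ii) $b(y)-b(y')\in R$ for all $y,y'\in Y$;

(iii) the set $\sigma(Y)$ is at most countable.

For variable coefficients we prove that a uniformly elliptic system with connected $Y$ is tight if and only if $\sigma$ does not depend on the control.

Condition (ii) excludes chattering. The other two conditions reflect properties of the Brownian filtration, and they show that neither convexity nor ellipticity is enough by itself.

* Take $dx_s=ds+\sqrt{u_s}\,dw_s$ with $u_s\in[0,1]$, and reward the time spent at the origin. This problem is convex and its cost does not involve the control. Yet $\psi(0,0)=0>\Psi(0,0)$.
* Take $dx_s=u_s\,dw_s$ with $u_s\in[1,2]$. There are costs with values in $\{-1,0\}$ for which $\psi(0,0)=0$, while $\Psi(0,0)$ is as close to $-T$ as we please.

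Convexity and uniform ellipticity together do give $\psi=\Psi$.

The proof has a negative and a positive half. The negative half rests on two facts about Itô processes in a Brownian filtration. Their drift vanishes almost everywhere on each level set (§3). Moreover, there are functions of time and state with which their volatility, if the coefficients are bounded, agrees only on a null set of times (§4). The measures of the linear program obey neither restriction (§5). The positive half (§6) builds nearly optimal adapted controls. The criterion is assembled in §7, and §8 treats terminal costs.

For continuous data the equivalence of the various formulations is classical [6], [14]. For semi-continuous terminal costs, Goreac and Serea [10] compared the linear program with the formulation in which the probability space may vary. They proved equality under convexity and gave counterexamples without it. Yong and Zhang [17] found a path-dependent problem whose open-loop and closed-loop values differ. In [5] and [15], equations without strong solutions obstruct the attainment of an optimum. We know of no earlier criterion for equality of the values.

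The result of §3 extends the non-existence of strong solutions for sticky reflected Brownian motion [4], [8], [16] (see also [2]) to arbitrary adapted coefficients. The result of §4 is related to Barlow's equation without strong solutions [1]. Our coefficient is rougher than his and depends on time, but the equation cannot be satisfied on *any* set of times of positive measure. This is what separates the values. In both sections we compare a process with a copy driven by slightly perturbed noise. That method is Tsirelson's [12], and Warren [16] applied it to sticky Brownian motion. Lemma 3.1 is an analytic variant of the local time estimates in [7], [12].

## 2. Formulation of the problem

The set $Y$ is a compact subset of a Euclidean space, $w$ is $n$-dimensional, and there is no discounting. As in [9], the coefficients, their first time derivatives and their first two space derivatives are continuous and extend continuously to the point at infinity. In particular $b$ and $\sigma$ are bounded, uniformly continuous and Lipschitz in the state. We write

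$$A^y\Phi=\Phi_s+b\cdot D\Phi+\tfrac12\operatorname{tr}(\sigma\sigma^TD^2\Phi).$$

The system is *homogeneous* if $b$ and $\sigma$ depend on $y$ only. It is *convex* if $Y$ is convex and both $b$ and $\sigma\sigma^T$ are affine in $y$.

Fix an initial state $(t,x)$ with $t<T$. Let $\mathcal U$ be the set of $Y$-valued processes that are progressively measurable for the completed filtration of $w$. A *step control* is a member of $\mathcal U$ which takes finitely many values and is constant on the intervals of a deterministic partition. Step controls are dense in $\mathcal U$ for convergence in measure [11, Ch. 3].

The occupation measure $M^u$ of $u\in\mathcal U$ is defined by

$$\int f\,dM^u=E\int_t^Tf(s,x^u_s,u_s)\,ds.$$

These measures form the set $\mathcal M^S$. The set $\mathcal M^W$ consists of the non-negative measures satisfying

$$-\Phi(t,x)=\int A\Phi\,dM\qquad\text{for all smooth }\Phi\text{ with }\Phi(T,\cdot)=0, \tag{2.1}$$

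together with the exponential moment bound on the time-state marginal imposed in [9, §3]. Smoothness is also meant as in [9]. Smooth functions and their relevant derivatives grow at most exponentially, and bounded $C^\infty$ functions with bounded derivatives qualify.

We use three known results. The first two are not affected by the faulty step mentioned in §1.

**(A)** $\mathcal M^W$ is compact for weak convergence, and it is the closed convex hull of $\mathcal M^S$ [9, §5, Corollary 2].

**(B)** For bounded lower semi-continuous $l$ we have $\Psi(t,x)=\min\{\int l\,dM:M\in\mathcal M^W\}$ [9, Theorem 1 and Proposition 7.1]. In particular $\Psi\le\psi$.

**(C)** Let $\xi$ be an Itô process in $\mathbf R^r$ with bounded coefficients and with $d\langle\xi\rangle_s=a_s\,ds$. For Borel $g\ge0$,

$$E\int_0^T(\det a_s)^{1/(r+1)}g(s,\xi_s)\,ds\le N\|g\|_{L^{r+1}},$$

where $N$ depends only on $r$, $T$ and the bounds [11, Ch. 2].

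By (A), an upper bound for the mass of an open set passes from $\mathcal M^S$ to $\mathcal M^W$. So does a lower bound for the mass of a closed set. All Borel selections below come from the selection theorem for minimizers of a lower semi-continuous function over a compact set [3, Proposition 7.33].

**LEMMA 2.1.** *Let $G\subset[t,T]\times\mathbf R^n\times Y$ be closed, with a non-empty section over every $(s,z)$. Then some $M\in\mathcal M^W$ is carried by $G$.*

PROOF: Let $\alpha(s,z)$ be a Borel selection of the sections. Given a partition $(t_k)$, use the control $u_s=\alpha(t_k,x_{t_k})$ on $[t_k,t_{k+1})$. The distance from $(s,x_s,u_s)$ to $G$ is at most $|s-t_k|+|x_s-x_{t_k}|$, whose expectation tends to zero with the mesh. Any limit point of the measures $M^u$ is therefore carried by $G$. ∎

By a *Brownian Itô process* we mean a real process

$$\xi_s=\xi_0+\int_0^s\beta\,ds'+\int_0^s\eta\cdot dw,\qquad \int_0^T(|\beta|+|\eta|^2)\,ds<\infty\ \text{ a.s.}, \tag{2.2}$$

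where $\xi_0$ is constant and $\beta,\eta$ are progressively measurable for the completed filtration of $w$. A process that starts at time $t$ is given zero coefficients before $t$.

Let $w^\perp$ be an independent copy of $w$. For $0<\rho<1$ put $w'=\rho w+\sqrt{1-\rho^2}\,w^\perp$. If $F$ is a functional of $w$, then $F'$ denotes the same functional of $w'$. In the joint filtration both $\xi$ and $\xi'$ are Itô processes, and

$$d\langle\xi,\xi'\rangle_s=\rho\,\eta_s\cdot\eta_s'\,ds. \tag{2.3}$$

**LEMMA 2.2.** *If $F$ is an integrable functional of $w$, then $F'\to F$ in $L^1(P)$ as $\rho\to1$. The same holds in $L^1(ds\,dP)$ for integrable functionals of $(s,w)$.*

PROOF: This is clear for bounded continuous functionals, since $w'\to w$ uniformly. Such functionals are dense, and $F\mapsto F'$ is an isometry. ∎

## 3. The drift on a level set

On a level set of an Itô process the volatility vanishes almost everywhere, whatever the filtration. The drift need not vanish, as sticky reflected Brownian motion shows. In a Brownian filtration it must.

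**THEOREM 1.** *For every Brownian Itô process (2.2) we have $\beta_s1_{\{\xi_s=0\}}=0$ for $ds\,dP$-almost every $(s,\omega)$.*

The proof uses a superharmonic modification of $z_1\wedge z_2$ which is almost flat at the origin.

**LEMMA 3.1.** *For $0<\rho<1$ and $\delta>0$ there is a $C^\infty$ function $g$ on $\mathbf R^2$ such that*

*(a) $g(z)-z_1\wedge z_2$ is bounded;*

*(b) $0\le\partial_ig\le1$ everywhere, and $\partial_1g+\partial_2g=1$ outside a bounded set;*

*(c) $\partial_ig(0)\le\delta$ for $i=1,2$;*

*(d) $\sum a_{ij}\partial_{ij}g\le0$ for every non-negative definite matrix $a$ with $|a_{12}|\le\rho\sqrt{a_{11}a_{22}}$.*

PROOF: Put $q=1/(1+\rho)$, so that $q>1/2$. Choose $\theta>0$ with $(2\theta)^{2q-1}<\min(\delta,1/2)$, and define

$$f(z)=\theta+(z_1^+z_2^+)^q,\qquad g_0=\min(z_1,z_2,f).$$

On the set $\{f\le z_1\wedge z_2\}$ we have $z_1\wedge z_2\ge\theta$ and $(z_1z_2)^q\le(z_1z_2)^{1/2}$, hence $z_1z_2\le1$. So this set is a compact subset of the open positive quadrant. On it,

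$$0\le\partial_if=q(z_1z_2)^q/z_i\le1.$$

In the open quadrant, for $a$ as in (d),

$$\sum a_{ij}\partial_{ij}f\le q(z_1z_2)^q\,(q-1+q\rho)\Big(\frac{a_{11}}{z_1^2}+\frac{a_{22}}{z_2^2}\Big)=0.$$

Thus $g_0$ is locally the minimum of finitely many smooth functions $f_i$ which satisfy (d). The functions $-m^{-1}\log\sum_ie^{-mf_i}$ also satisfy (d), and they converge to $g_0$. Hence $g_0$ satisfies (d) in the sense of distributions.

At $z^*=(2\theta,2\theta)$ we have $f<2\theta$. So $g_0=f$ near $z^*$, and $\partial_ig_0(z^*)=q(2\theta)^{2q-1}<\delta$. Mollify $g_0$ with a non-negative kernel of small support, and translate $z^*$ to the origin. ∎

PROOF OF THEOREM 1: By stopping we may assume that $\int_0^T(|\beta|+|\eta|^2)\,ds$ is bounded. Fix $s_1<s_2$ and a bounded functional $H\ge0$ of $w$ up to time $s_1$.

Apply Itô's formula to $g_\varepsilon(\xi,\xi')$, where $g_\varepsilon(z)=\varepsilon g(z/\varepsilon)$. By (2.3) and (d),

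$$E\,H\big[g_\varepsilon(\xi,\xi')\big]_{s_1}^{s_2}\le E\,H\int_{s_1}^{s_2}(\beta\,\partial_1g_\varepsilon+\beta'\,\partial_2g_\varepsilon)\,ds.$$

As $\varepsilon\to0$, the function $g_\varepsilon$ tends uniformly to $z_1\wedge z_2$. The integrand on the right is dominated by $|\beta|+|\beta'|$. Where $(\xi,\xi')\ne0$ it is eventually at most $\beta\vee\beta'$, by (b). Where $(\xi,\xi')=0$ it is at most $\delta(|\beta|+|\beta'|)$, by (c). Letting $\varepsilon\to0$ and then $\delta\to0$, we get

$$E\,H\big[\xi\wedge\xi'\big]_{s_1}^{s_2}\le E\,H\int_{s_1}^{s_2}\big(1_{\{\xi\ne0\}}\vee1_{\{\xi'\ne0\}}\big)(\beta\vee\beta')\,ds.$$

Now let $\rho\to1$. Lemma 2.2 applies to $\xi_{s_1}$, $\xi_{s_2}$, $\beta$ and $1_{\{\xi\ne0\}}$, and gives

$$E\,H\int_{s_1}^{s_2}\beta\,ds\le E\,H\int_{s_1}^{s_2}1_{\{\xi\ne0\}}\beta\,ds.$$

The same argument for $-\xi$ gives the reverse inequality. Therefore $\int_0^\cdot1_{\{\xi=0\}}\beta\,ds$ is a continuous martingale of finite variation, and so it vanishes. ∎

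Applying the theorem to $h(s,x_s^u)$ yields a constraint on occupation measures.

**COROLLARY.** *For every $h\in C^{1,2}$ and every $u\in\mathcal U$,*

$$M^u\{h=0,\ Ah\ne0\}=0. \tag{3.1}$$

## 4. A volatility that cannot be followed

**THEOREM 2.** *Let $V\subset\mathbf R\setminus\{0\}$ be compact and uncountable. There is a Borel function $\varsigma:[0,T]\times\mathbf R\to V$ with the following property. For every Brownian Itô process (2.2) with bounded coefficients, and every component $\eta^j$ of its volatility,*

$$\eta^j_s\ne\varsigma(s,\xi_s)\qquad\text{for }ds\,dP\text{-almost every }(s,\omega).$$

We first construct $\varsigma$. Since $V$ contains a Cantor set, there is a continuous injection

$$e:\prod_{k\ge1}\{0,1,\dots,2^k-1\}\to V.$$

By compactness there are numbers $\varepsilon_k>0$ such that $|e(d)-e(\tilde d)|\ge\varepsilon_k$ whenever $d_k\ne\tilde d_k$. Choose $1\ge\delta_0>\delta_1>\cdots\to0$ with

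$$\delta_{k-1}\le2^{-k}\varepsilon_k^2. \tag{4.1}$$

Writing $\{\cdot\}$ for the fractional part, put

$$\tau_k=(4^{-k}\delta_k)^4,\qquad\theta_k(s)=\delta_k^{-1}\{s/\tau_k\},\qquad d_k(s,z)=\big\lfloor2^k\{\theta_k(s)z\}\big\rfloor.$$

Finally let $\varsigma(s,z)=e\big(d_1(s,z),d_2(s,z),\dots\big)$.

The digit $d_k$ is designed to distinguish, most of the time, any two paths that are at least $\delta_k$ apart.

**LEMMA 4.1.** *Let $z_s$ and $\tilde z_s$ be continuous paths whose difference $D$ satisfies $|D_s-D_{s'}|\le2^k|s-s'|^{1/4}$. Then the set of $s\in[0,T]$ with*

$$|D_s|\ge\delta_k\quad\text{and}\quad d_k(s,z_s)=d_k(s,\tilde z_s)$$

*has measure at most $2^{3-k}(T+1)$.*

PROOF: Consider a period $[m\tau_k,(m+1)\tau_k)$ which contains a point $s_*$ of this set. Put $\lambda=D_{s_*}/\delta_k$, so that $|\lambda|\ge1$. Throughout the period,

$$|\theta_k(s)(D_s-D_{s_*})|\le\delta_k^{-1}2^k\tau_k^{1/4}=2^{-k}.$$

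If the two digits agree at time $s$, then $\theta_k(s)D_s$ is within $2^{-k}$ of an integer. Hence $\lambda\{s/\tau_k\}$ is within $2^{1-k}$ of an integer. This happens on a fraction at most $2^{2-k}\lceil|\lambda|\rceil/|\lambda|\le2^{3-k}$ of the period. Now sum over the periods. ∎

PROOF OF THEOREM 2: Let $\Gamma=\{s:\eta^j_s=\varsigma(s,\xi_s)\}$, and let $\Gamma'$ be the corresponding set for $w'$. Take $\rho\ge1/2$ and put $D=\xi-\xi'$. By (2.3),

$$d\langle D\rangle_s=\big[\rho|\eta-\eta'|^2+(1-\rho)(|\eta|^2+|\eta'|^2)\big]\,ds. \tag{4.2}$$

Below, $N$ denotes constants independent of $\rho$, $k$ and $m$.

By Tanaka's formula, the expected local time of $D$ at any level is at most $E|D_T|+E\int_0^T|\beta-\beta'|\,ds\le N$. The occupation formula then gives

$$E\int_0^T1_{\{|D_s|<\delta\}}\,d\langle D\rangle_s\le N\delta\qquad(\delta>0). \tag{4.3}$$

Let $H$ be the $1/4$-Hölder seminorm of $D$. Kolmogorov's criterion gives $EH\le N$.

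Fix $m$ and divide $\Gamma\cap\Gamma'$ into four parts.

*1. Times with $D_s=0$.* On $\Gamma$ the volatility $\eta$ is bounded away from zero. By (4.2) and (4.3) this part is null.

*2. Times with $|D_s|\ge\delta_m$.* By Lemma 2.2 the expected measure of this part tends to zero as $\rho\to1$.

*3. Times with $\delta_k\le|D_s|<\delta_{k-1}$ for some $k>m$, at which $d_k(s,\xi_s)\ne d_k(s,\xi'_s)$.* Here $|\eta-\eta'|\ge\varepsilon_k$. By (4.1)–(4.3) the expected measure is at most

$$\sum_{k>m}2N\delta_{k-1}\varepsilon_k^{-2}\le N2^{1-m}.$$

*4. Times with $\delta_k\le|D_s|<\delta_{k-1}$ for some $k>m$, at which these digits agree.* On the event $\{H\le2^m\}$, Lemma 4.1 applies to every $k>m$. So the expected measure is at most

$$8(T+1)2^{-m}+T\,P(H>2^m)\le N2^{-m}.$$

By Lemma 2.2, $E|\Gamma\cap\Gamma'|\to E|\Gamma|$ as $\rho\to1$. Therefore $E|\Gamma|\le N2^{-m}$ for every $m$. ∎

## 5. Sets seen only by the weak problem

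Call a compact set $K\subset[t,T]\times\mathbf R^n\times Y$ a *gap set* for $(t,x)$ if $M^u(K)=0$ for all $u\in\mathcal U$, while $M(K)>0$ for some $M\in\mathcal M^W$. The cost $l=-1_K$ is then lower semi-continuous, and by (B)

$$\psi(t,x)=0>-M(K)\ge\Psi(t,x).$$

**PROPOSITION 5.1.** *Suppose the system is homogeneous and (i) or (ii) fails. Then every initial state has a gap set. If (i) fails, the gap set can be chosen of the form $K_0\times Y$.*

PROOF: We choose a vector $p$, control values $y_1,y_2$ and a number $c$ as follows.

* If (i) fails, take $\sigma(y_2)^Tp=0$, $\sigma(y_1)^Tp\ne0$ and $c<\min_Yp\cdot b$.
* If (i) holds and (ii) fails, take $p\perp R$ and $p\cdot b(y_1)<c<p\cdot b(y_2)$.

Put $h(s,z)=p\cdot(z-x)-c(s-t)$. In both cases $A^{y_2}h>0$, so by (3.1) the set $\{h=0,\ y=y_2\}$ is null for every $M^u$. In the first case $A^yh>0$ for all $y$, so the whole of $\{h=0\}\times Y$ is null.

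By Lemma 2.1 some $M\in\mathcal M^W$ is carried by

$$\{h\le0,\ y=y_2\}\cup\{h\ge0,\ y=y_1\}.$$

Let $\varphi$ be a bounded non-increasing $C^\infty$ function with bounded derivatives, positive on $(-\infty,0)$ and zero elsewhere. For $\Phi=(T-s)\varphi(h)$ we have $\Phi(t,x)=0$. Also $A\Phi\le-\varphi(h)$ holds $M$-almost everywhere, because $\sigma(y_2)^Tp=0$ and $A^{y_2}h>0$. So (2.1) gives $M\{h<0\}=0$.

Suppose that also $M\{h=0,\ y=y_2\}=0$. Then $M$ is carried by $\{y=y_1\}$. Let $\Phi_1$ be the expected total cost of the constant control $y_1$ for the running cost $\varphi(h)$. This function is smooth, vanishes at $T$, and satisfies $A^{y_1}\Phi_1=-\varphi(h)$. By (2.1),

$$\Phi_1(t,x)=\int\varphi(h)\,dM=0.$$

But under the control $y_1$, the process $h(s,x_s)$ starts at zero and is either a non-degenerate Brownian motion with drift or a strictly decreasing linear function. Hence $\Phi_1(t,x)>0$, a contradiction.

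So $M\{h=0,\ y=y_2\}>0$. Intersecting the relevant closed null set with $\{|z|\le N\}$, for large $N$, gives the gap set. ∎

Taking $p=1$ and $c=0$ proves the claim about the first example of §1.

**PROPOSITION 5.2.** *Let $O$ be a relatively open neighbourhood of $(t,x)$ in $[t,T]\times\mathbf R^n$. Let $V\subset\mathbf R\setminus\{0\}$ be compact and uncountable, and suppose that some entry of $\sigma$ satisfies*

$$V\subset\sigma_{ij}(s,z,Y)\qquad\text{for all }(s,z)\in O.$$

*Then $(t,x)$ has a gap set $K$. If $O=[t,T]\times\mathbf R^n$, then $M(K)$ can be made arbitrarily close to $T-t$.*

PROOF: Take a compact cylinder $O_1=[t,t']\times\{|z-x|\le\kappa\}\subset O$ with $t'>t$ and $\kappa>0$. Since the coefficients are bounded, there is $m_0>0$ with $M(O_1\times Y)\ge m_0$ on $\mathcal M^S$, and hence on $\mathcal M^W$. If $O$ is the whole space, $m_0$ can be taken arbitrarily close to $T-t$.

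Let $I$ be a bounded, relatively open rectangle containing the image of $O_1$ under $(s,z)\mapsto(s,z_i)$. Let $\varsigma$ be given by Theorem 2. By Lusin's theorem there is a non-empty compact $C\subset I$ on which $\varsigma$ is continuous, with $|I\setminus C|$ as small as we like.

Let $S(s,\zeta)\subset V$ be the set of values of $\varsigma$ at the points of $C$ nearest to $(s,\zeta)$. This set-valued map has non-empty values and a closed graph, and it equals $\{\varsigma\}$ on $C$. Hence

$$G=\{\sigma_{ij}(s,z,y)\in S(s,z_i)\}\cup\{(s,z)\notin O\}$$

is closed and has non-empty sections. By Lemma 2.1 it carries some $M\in\mathcal M^W$. Put

$$K=G\cap\{(s,z)\in O_1,\ (s,z_i)\in C\}.$$

On $K$ we have $\sigma_{ij}(s,z,y)=\varsigma(s,z_i)$. Theorem 2, applied to the $i$-th coordinate of the state, shows that $M^u(K)=0$ for all $u\in\mathcal U$.

The rest of $G\cap(O_1\times Y)$ lies in the open set

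$$\big\{|\sigma_{ij}|>\tfrac12\min_{v\in V}|v|,\ (s,z_i)\in I\setminus C\big\}.$$

By (C) with $r=1$, this set has mass at most $N|I\setminus C|^{1/2}$ for every measure in $\mathcal M^S$, and hence for $M$. Therefore $M(K)\ge m_0-N|I\setminus C|^{1/2}$. ∎

With $V=[1,2]$ this gives the second example of §1.

## 6. Equality of the values

In this section we assume

**(E)** either $\sigma\sigma^T$ is uniformly positive definite, or the system is homogeneous and satisfies (i) and (ii).

**THEOREM 3.** *Assume (E), and let $l$ be bounded and lower semi-continuous. Then $\psi=\Psi$ in each of the following cases:*

*(a) there are at most countably many distinct functions among $\sigma(\cdot,\cdot,y)$, $y\in Y$;*

*(b) the system is convex and $l$ is convex in $y$.*

We begin with a reduction. In the second alternative of (E), the state remains in the moving affine space $x+(s-t)b(y_0)+R$, for any fixed $y_0\in Y$. By (A), all measures in $\mathcal M^W$ live on that space.

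If $R=\{0\}$, the trajectory does not depend on the control. Then $\psi$ and $\Psi$ both equal $\int_t^T\min_yl(s,x_s,y)\,ds$. Otherwise we use coordinates on $R$, in which the system is uniformly elliptic because $Y$ is compact.

So we may assume uniform ellipticity in $\mathbf R^r$, where $r=n$ or $r=\dim R$. By (C), (A) and outer regularity,

$$M(B\times Y)\le N|B|^{1/(r+1)}\qquad\text{for all Borel sets }B\text{ and all }M\in\mathcal M^W. \tag{6.1}$$

Fix $\bar l>0$ with $|l|\le\bar l$. The next lemma is the usual application of Krylov's estimate, adapted to a closed subset of the controls.

**LEMMA 6.1.** *Let $Y^*\subset Y$ be closed and non-empty. Let $f$ be a Borel function with $|f|\le\bar l$, which is continuous in $y$ on $Y^*$ and equal to $\bar l$ for $y\notin Y^*$. For every $M\in\mathcal M^W$ and $\varepsilon>0$ there is a step control $v$ with*

$$\int f\,dM^v\le\int f\,dM+4\varepsilon.$$

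PROOF: Apply Lusin's theorem to the map $(s,z)\mapsto f(s,z,\cdot)\in C(Y^*)$. Together with (6.1) and the compactness of $\mathcal M^W$, it gives a compact set $C$ such that $f$ is continuous on $C\times Y^*$ and $\tilde M(C^c\times Y)\le\varepsilon/(2\bar l)$ for all $\tilde M\in\mathcal M^W$.

Extend $f$ from $C\times Y^*$ to a compactly supported continuous function $\tilde f$ with $|\tilde f|\le\bar l$. Then

$$\int_{\{y\in Y^*\}}|f-\tilde f|\,d\tilde M\le\varepsilon\qquad\text{for all }\tilde M\in\mathcal M^W. \tag{6.2}$$

Choose $\delta>0$ so small that any two controls with $|v-\hat v|\le\delta$ satisfy

$$E\int_t^T\big|\tilde f(s,x^v_s,v_s)-\tilde f(s,x^{\hat v}_s,\hat v_s)\big|\,ds\le\varepsilon. \tag{6.3}$$

This is possible by Gronwall's inequality and uniform continuity. Put

$$\chi(y)=\big(1-\operatorname{dist}(y,Y^*)/\delta\big)^+,\qquad g=\chi\tilde f+(1-\chi)\bar l.$$

The function $g$ is continuous, $\tilde f\le g\le\bar l$, and $\int g\,dM\le\int f\,dM+\varepsilon$ by (6.2). By (A) there is a step control $\hat v$ with $\int g\,dM^{\hat v}\le\int f\,dM+2\varepsilon$.

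Obtain $v$ from $\hat v$ by moving each value at distance less than $\delta$ from $Y^*$ to a nearest point of $Y^*$. When $v_s\notin Y^*$, we have $f(s,x_s^v,v_s)=\bar l=g(s,x^{\hat v}_s,\hat v_s)$. When $v_s\in Y^*$, we use (6.2), (6.3) and $\tilde f\le g$. The result is $\int f\,dM^v\le\int g\,dM^{\hat v}+2\varepsilon$. ∎

PROOF OF THEOREM 3(a): Let $M$ attain the minimum in (B), and let $\varepsilon>0$. Write $y\sim\tilde y$ if $\sigma(\cdot,\cdot,y)=\sigma(\cdot,\cdot,\tilde y)$. The classes are compact, and there are at most countably many. Let $Y^*$ be a non-empty finite union of classes with $M\{y\notin Y^*\}\le\varepsilon$.

For $k\ge1$ and $y\in Y^*$ put

$$f(s,z,y)=\min_{\tilde y\sim y}\big[l(s,z,\tilde y)+k|y-\tilde y|\big],$$

and let $\alpha(s,z,y)$ be a Borel minimizer. For $y\notin Y^*$ put $f=\bar l$ and $\alpha=y$. Then

$$\alpha\sim y,\qquad|\alpha-y|\le2\bar l/k,\qquad l(s,z,\alpha(s,z,y))\le f(s,z,y). \tag{6.4}$$

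On $Y^*$ we have $f\le l$, and $f$ is Lipschitz in $y$ on each class. So Lemma 6.1 provides a step control $v_s=\phi_s(w)$ with

$$\int f\,dM^v\le\Psi(t,x)+(2\bar l+4)\varepsilon. \tag{6.5}$$

We now construct processes $x_s$ and $\tilde w_s$, adapted to $w$, such that

$$\tilde v_s=\phi_s(\tilde w),\qquad u_s=\alpha(s,x_s,\tilde v_s),$$

$$dx_s=b(s,x_s,u_s)\,ds+\sigma(s,x_s,\tilde v_s)\,dw_s,\qquad d\tilde w_s=dw_s+\lambda_s\,ds.$$

Here $x_t=x$, $\tilde w=w$ up to time $t$, and $\lambda_s$ is the solution of least norm of

$$\sigma(s,x_s,\tilde v_s)\lambda_s=b(s,x_s,u_s)-b(s,x_s,\tilde v_s).$$

We proceed by induction over the intervals of the partition of $v$. On each interval, $\tilde v$ is known at the left endpoint and has finitely many possible values. For each value, the equation for $x_s$ has a bounded Borel drift and a bounded, Lipschitz, uniformly elliptic diffusion coefficient. By Veretennikov's theorem [13], such an equation has a pathwise unique strong solution. (If $r<n$, the diffusion coefficient is constant and $\sigma(y)w$ is a non-degenerate Brownian motion in $\mathbf R^r$, so the theorem still applies.) This solution determines $\tilde w$ on the interval, and the induction continues.

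Thus $u\in\mathcal U$. Since $u_s\sim\tilde v_s$, the process $x_s$ is the state corresponding to $u$. It also satisfies

$$dx_s=b(s,x_s,\tilde v_s)\,ds+\sigma(s,x_s,\tilde v_s)\,d\tilde w_s.$$

By (6.4) and ellipticity, $|\lambda_s|\le\kappa_k$ for constants $\kappa_k\to0$ which do not depend on $v$. By Girsanov's theorem, $\tilde w$ is a Brownian motion under a measure $\tilde P$ with

$$E\big|d\tilde P/dP-1\big|\le(e^{\kappa_k^2T}-1)^{1/2}.$$

Under $\tilde P$, the pair $(x_s,\tilde v_s)$ has the law that $(x_s^v,v_s)$ has under $P$. Consequently

$$\psi(t,x)\le E\int_t^Tf(s,x_s,\tilde v_s)\,ds\le\int f\,dM^v+\bar l\,T\,(e^{\kappa_k^2T}-1)^{1/2}.$$

Use (6.5), let $k\to\infty$, and then let $\varepsilon\to0$. ∎

PROOF OF THEOREM 3(b): Let $M$ attain the minimum in (B), and let $y_0$ lie in the relative interior of $Y$. The diffusion with the constant control $y_0$ has a strictly positive transition density. So by (6.1) the time-state marginal of $M$ is absolutely continuous with respect to that of $M^{y_0}$.

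For $0<\varepsilon<1$ disintegrate

$$(1-\varepsilon)M+\varepsilon M^{y_0}=\mu(ds,dz)\,q(s,z,dy).$$

For $\mu$-almost every $(s,z)$, the probability $q$ has an atom at $y_0$. Its barycentre $\bar y(s,z)$ therefore lies in the relative interior of $Y$.

Since $A^y\Phi$ is affine in $y$, the measure $\bar M=\mu\,\delta_{\bar y}$ belongs to $\mathcal M^W$. By Jensen's inequality,

$$\int l\,d\bar M\le\Psi(t,x)+2\bar lT\varepsilon.$$

Choose a non-empty compact subset $Y^*$ of the relative interior with $\bar M\{y\notin Y^*\}\le\varepsilon$. Being convex, $l$ is continuous in $y$ on $Y^*$. Apply Lemma 6.1 to $\bar M$ and to the function $f\ge l$ which equals $l$ on $Y^*$ and $\bar l$ elsewhere. This gives

$$\psi(t,x)\le\Psi(t,x)+(2\bar lT+2\bar l+4)\varepsilon,$$

and $\varepsilon$ is arbitrary. ∎

## 7. The criterion

**THEOREM 4.** *For a homogeneous system and any initial state $(t,x)$ with $t<T$, the following are equivalent:*

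*(a) $\psi(t,x)=\Psi(t,x)$ for every bounded lower semi-continuous cost;*

*(b) there is no gap set for $(t,x)$;*

*(c) the matrices $\sigma(y)$ have a common range $R$, the differences $b(y)-b(y')$ lie in $R$, and $\sigma(Y)$ is at most countable.*

PROOF: Theorem 3(a) shows that (c) implies (a). A gap set contradicts (a), so (a) implies (b).

Suppose (c) fails. If (i) or (ii) fails, Proposition 5.1 provides a gap set. If (iii) fails, some entry $\sigma_{ij}$ takes uncountably many values. Then $\sigma_{ij}(Y)$ contains an uncountable compact set avoiding zero, and Proposition 5.2 provides a gap set. ∎

The first corollary allows variable coefficients.

**COROLLARY 1.** *Let $Y$ be connected. If $\sigma$ depends on the control at some point, the system is not tight. If $\sigma\sigma^T$ is uniformly positive definite, the system is tight if and only if $\sigma$ does not depend on the control.*

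PROOF: Suppose $\sigma_{ij}(t,x,y_1)<\sigma_{ij}(t,x,y_2)$. By continuity we may take $t<T$. Let $V$ be a non-degenerate compact interval which lies strictly between these two numbers and avoids zero. By continuity and connectedness, $V\subset\sigma_{ij}(s,z,Y)$ for $(s,z)$ near $(t,x)$. So Proposition 5.2 applies. The remaining implication is Theorem 3(a). ∎

The second corollary shows that for convex scalar problems the duality formula holds at the deterministic and the non-degenerate extremes, and fails in between.

**COROLLARY 2.** *Consider a convex homogeneous system with $n=1$. Then $\psi=\Psi$ for all bounded lower semi-continuous costs that are convex in $y$ if and only if $\sigma$ has no zero or vanishes identically. Otherwise equality fails for a cost which does not depend on the control.*

PROOF: If $\sigma$ has no zero, use Theorem 3(b). If it has a zero but does not vanish identically, then (i) fails and Proposition 5.1 applies.

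The case $\sigma\equiv0$ is classical. The occupation measures of relaxed trajectories form a compact set, so by (A) every $M\in\mathcal M^W$ is a mixture of them. Replacing a relaxed control by its barycentre preserves the trajectory and does not increase the cost. ∎

*Remark.* We do not classify all systems with variable coefficients. For convex homogeneous systems with convex costs in higher dimensions, we also leave open the case where (i) holds, $R\ne\{0\}$ and (ii) fails.

## 8. Terminal penalties

Theorem 5 of [9] extends the duality formula to lower semi-continuous terminal costs $L$, with the condition $\Phi(T,\cdot)\le L$ in (1.3). One intended application is the maximal probability of ending in a closed target. For controls adapted to $w$, this formula can be wrong by the largest possible amount, even for a convex system.

Take $Y=[0,1]$, write $w$ for one component of the Brownian motion, and consider

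$$dx_s=ds+\sqrt{u_s}\,dw_s,\qquad dz_s=\big[(1-u_s)x_s^2+(x_s^-)^3\big]e^{-x_s^2-z_s^2}\,ds,\qquad x_0=z_0=0. \tag{8.1}$$

This system is convex and satisfies the assumptions of §2. Let $l=0$ and $L=1_{\{z\ne0\}}$.

**THEOREM 5.** *For the system (8.1), every $u\in\mathcal U$ reaches the closed target $\{z_T=0\}$ with probability zero, so the value of the control problem is $1$. The supremum of the smooth subsolutions at the initial state is $0$.*

PROOF: Let $u\in\mathcal U$. The drift of $x_s$ equals one, so by Theorem 1 we have $x_s\ne0$ for almost every $s$, almost surely.

On the event $\{z_T=0\}$, the drift of $z_s$ vanishes almost everywhere. Hence on this event $x_s\ge0$ for all $s$, and $u_s=1$ for almost every $s$. The martingale $\int(\sqrt u-1)\,dw$ then has zero quadratic variation on the event, so $x_s=s+w_s$ there. But $s+w_s$ takes negative values on $(0,T]$ almost surely. The event is therefore null.

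For the second assertion, note that $\Phi=0$ is a subsolution. On a suitable filtered space there is a non-negative solution of

$$dx_s=1_{\{x_s>0\}}\,dw_s+1_{\{x_s=0\}}\,ds,\qquad x_0=0,$$

namely sticky reflected Brownian motion [4], [8]. A Girsanov transformation with kernel $1_{\{x_s>0\}}$ turns it into a non-negative solution of $dx_s=ds+1_{\{x_s>0\}}\,dw_s$. Together with $u_s=1_{\{x_s>0\}}$ and $z_s=0$, this solves (8.1).

For any smooth subsolution $\Phi$, Itô's formula now gives

$$\Phi(0,0,0)\le E\,\Phi(T,x_T,0)\le0.\qquad∎$$

The control in the second half of the proof is an ordinary one, adapted to a larger filtration. So the example also separates the formulation on a fixed Brownian filtration from the one in which the filtration may be chosen, for a convex Markovian problem with twice differentiable coefficients.

## References

1. M. T. Barlow, *One-dimensional stochastic differential equations with no strong solution*, J. London Math. Soc. (2) **26** (1982), 335–347.
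2. R. F. Bass, *A stochastic differential equation with a sticky point*, Electron. J. Probab. **19** (2014); arXiv:1210.1075.
3. D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.
4. R. Chitashvili, *On the nonexistence of a strong solution in the boundary problem for a sticky Brownian motion*, Proc. A. Razmadze Math. Inst. **115** (1997), 17–31.
5. A. M. G. Cox and B. A. Robinson, *SDEs with no strong solution arising from a problem of stochastic control*, arXiv:2205.02519.
6. N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqué, *Compactification methods in the control of degenerate diffusions: existence of an optimal control*, Stochastics **20** (1987), 169–219.
7. M. Émery and M. Yor, *Sur un théorème de Tsirelson relatif à des mouvements browniens corrélés et à la nullité de certains temps locaux*, Séminaire de Probabilités XXXII (1998), 306–312.
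8. H.-J. Engelbert and G. Peskir, *Stochastic differential equations for sticky Brownian motion*, Stochastics **86** (2014), 993–1021.
9. W. H. Fleming and D. Vermes, *Convex duality approach to the optimal control of diffusions*, Report LCDS/CCS 88-2, Brown University, 1988; SIAM J. Control Optim. **27** (1989), 1136–1155. Statements and numbering are quoted from the report.
10. D. Goreac and O.-S. Serea, *Mayer and optimal stopping stochastic control problems with discontinuous cost*, J. Math. Anal. Appl. **380** (2011), 327–342.
11. N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.
12. B. Tsirelson, *Triple points: from non-Brownian filtrations to harmonic measures*, Geom. Funct. Anal. **7** (1997), 1096–1142.
13. A. Yu. Veretennikov, *On strong solutions and explicit formulas for solutions of stochastic integral equations*, Mat. Sbornik **111** (1980), 434–452.
14. R. B. Vinter and R. M. Lewis, *The equivalence of strong and weak formulations for certain problems in optimal control*, SIAM J. Control Optim. **16** (1978), 546–570.
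15. H. Wang and J. Zhang, *Forward backward SDEs in weak formulation*, arXiv:1712.08982.
16. J. Warren, *On the joining of sticky Brownian motion*, Séminaire de Probabilités XXXIII (1999), 257–266.
17. J. Yong and J. Zhang, *Non-equivalence of stochastic optimal control problems with open and closed loop controls*, Systems Control Lett. **153** (2021), 104948.
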